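# Convergence of the Momentum-Enriched Flow by Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable models can be fitted by minimizing a free energy jointly over a parameter and a probability distribution. Lim, Kuntz, Power and Johansen (2024) added momentum to both and established exponential convergence through a long calculation with first variations, adjoints and commutators. We give a short proof that separates the flow into friction and frictionless motion. Friction acts on the gradient of the energy by a conditional expectation, and frictionless motion acts on it by a linear ODE. Jensen's inequality then reduces the theorem to an inequality between finite-dimensional quadratic forms. We obtain the same rate for the same Lyapunov function, without assuming that the solution is smooth. We also correct one coefficient in the original parameter conditions, show that the statement is false without a correction, and give a rate for all positive hyperparameters.

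## 1. Introduction

Consider a model $p_\theta(y,x)$ with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$. Write $\rho_\theta(x):=p_\theta(y,x)$ and $\ell(\theta,x):=\log\rho_\theta(x)$. Maximizing the marginal likelihood $p_\theta(y)$ amounts to minimizing the free energy (Neal and Hinton, 1998)

$$\mathcal E(\theta,\mu):=\int\mu\log\frac{\mu}{\rho_\theta}=-\log p_\theta(y)+\mathsf{KL}\big(\mu,p_\theta(\cdot\mid y)\big),\tag{1}$$

whose infimum is $\mathcal E^*=-\sup_\theta\log p_\theta(y)$.

Kuntz et al. (2023) turned the gradient flow of $\mathcal E$ into a particle algorithm, and Lim et al. (2024) introduced its momentum-enriched counterpart. Theorem 4.1 of the latter paper states that a Lyapunov function, made of the energy and a twisted norm of its gradient, decays exponentially. The proof follows Ma et al. (2021) and differentiates this function along the Fokker–Planck equation. It takes about twenty supporting propositions and treats the higher derivatives of the density formally.

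We never differentiate the Lyapunov function. Instead, we borrow an idea from Monmarché's (2024) analysis of Hamiltonian Monte Carlo with a fixed target, and let friction and Hamiltonian motion act in turn. The additional observation needed here is that the gradient obeys a closed linear equation even though the target moves with $\theta$.

Our contributions are: (1) a short proof of the convergence theorem that uses only the first weak derivative of the density; (2) a correction to its parameter conditions, with a counterexample to the printed version; and (3) an explicit rate for all positive hyperparameters.

Section 2 sets up the flow, Section 3 states the results, and Section 4 discusses their scope. Appendix A covers related work, Appendix B proves the theorem, and Appendix C contains the examples.

## 2. Background

We write $|\cdot|$ for Euclidean and operator norms and $\|\xi\|:=(\mathbb E|\xi|^2)^{1/2}$. Vectors in $\mathbb R^d$, with $d:=d_\theta+d_x$, have a $\theta$-block and an $x$-block, indicated by superscripts.

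### 2.1. The Momentum-Enriched Flow

Fix $\gamma_\theta,\gamma_x,\eta_\theta,\eta_x>0$. Put $\gamma:=\operatorname{diag}(\gamma_\theta I,\gamma_xI)$, $\eta:=\operatorname{diag}(\eta_\theta I,\eta_xI)$ and $r:=\mathcal N(0,\eta_x^{-1}I)$. The flow is

$$\begin{aligned}
\mathrm d\theta_t&=\eta_\theta m_t\,\mathrm dt,&\mathrm dm_t&=\mathbb E[\nabla_\theta\ell(\theta_t,X_t)]\,\mathrm dt-\gamma_\theta\eta_\theta m_t\,\mathrm dt,\\
\mathrm dX_t&=\eta_xU_t\,\mathrm dt,&\mathrm dU_t&=\nabla_x\ell(\theta_t,X_t)\,\mathrm dt-\gamma_x\eta_xU_t\,\mathrm dt+\sqrt{2\gamma_x}\,\mathrm dW_t.
\end{aligned}\tag{2}$$

**Assumption 1** (Lipschitz gradient). The map $\nabla\ell$ is $K$-Lipschitz on $\mathbb R^d$.

The drift in (2) is then a Lipschitz map on $L^2$, so Picard iteration gives a unique solution from square-integrable initial data. A *state* is a triple $z=(\theta,m,q)$, where $q$ is the law of $Z=(X,U)$. With $q_X$ denoting the law of $X$, its energy is

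$$\begin{aligned}\mathcal F(z)&:=\int q\log\frac q{\rho_\theta\otimes r}+\frac{\eta_\theta}2|m|^2\\&=\mathcal E(\theta,q_X)+\mathbb E\,\mathsf{KL}\big(q(\cdot\mid X),r\big)+\frac{\eta_\theta}2|m|^2.\end{aligned}\tag{3}$$

### 2.2. The Gradient of the Energy

Call a state *regular* if $q$ has finite second moments and finite Fisher information. The latter means that $q\in W^{1,1}$ and that the score $S=(S^x,S^u):=\nabla\log q(Z)$ is in $L^2$. These are the states at which $\mathcal F$ has a square-integrable gradient. We view this gradient as a random vector $g=(a,b)$, with position and momentum parts

$$\begin{aligned}
a&:=\big(-\mathbb E\nabla_\theta\ell(\theta,X),\ S^x-\nabla_x\ell(\theta,X)\big),\\
b&:=\big(\eta_\theta m,\ S^u+\eta_xU\big).
\end{aligned}\tag{4}$$

Integrating $\nabla q$ over $u$ shows that

$$\mathbb E[S^x\mid X]=\nabla\log q_X(X),\qquad\mathbb E[S^u\mid X]=0.\tag{5}$$

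### 2.3. Two Gaussian Facts

Let $\mu_0$ be a law on $\mathbb R^{d_x}$ with finite second moments and $\mathsf I(\mu_0):=\int|\nabla\log(\mu_0/r)|^2\,\mathrm d\mu_0<\infty$. Let $\mu_t$ be its evolution under $\mathrm dU_t=-\gamma_x\eta_xU_t\,\mathrm dt+\sqrt{2\gamma_x}\,\mathrm dW_t$. The Gaussian log Sobolev inequality and de Bruijn's identity (Bakry et al., 2014, Chapter 5) read

$$\mathsf{KL}(\mu_0,r)\le\frac{\mathsf I(\mu_0)}{2\eta_x},\qquad\mathsf{KL}(\mu_0,r)-\mathsf{KL}(\mu_t,r)=\gamma_x\int_0^t\mathsf I(\mu_s)\,\mathrm ds.\tag{6}$$

We apply both conditionally on $X$, noting that $\mathbb E\,\mathsf I(q(\cdot\mid X))=\|b^x\|^2$.

## 3. Convergence of Momentum-Enriched Flow

The second assumption of Lim et al. (2024), studied by Caprio et al. (2024), is the following.

**Assumption 2** (Log Sobolev inequality). For some $C_{\mathcal E}>0$ and all $(\theta,\mu)$,

$$2C_{\mathcal E}\big(\mathcal E(\theta,\mu)-\mathcal E^*\big)\le|\nabla_\theta\mathcal E(\theta,\mu)|^2+\int\Big|\nabla\log\frac\mu{\rho_\theta}\Big|^2\mathrm d\mu.$$

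Set $C:=\min\{C_{\mathcal E},\eta_\theta,\eta_x\}$. Take non-negative weights

$$\tau_1=\operatorname{diag}(\tau_\theta I,\tau_xI),\quad\tau_2=\operatorname{diag}(\tau_{\theta m}I,\tau_{xu}I),\quad\tau_3=\operatorname{diag}(\tau_mI,\tau_uI)$$

for which $Q(a,b):=a\cdot\tau_1a+a\cdot\tau_2b+b\cdot\tau_3b$ is positive semi-definite. Their Lyapunov function is

$$\mathcal L(z):=\mathcal F(z)-\mathcal E^*+\mathbb E\,Q(g).\tag{7}$$

To see what to ask of the weights, consider a noiseless damped particle in a potential with Hessian $A$. Its energy decreases at rate $b\cdot\gamma b$, and the gradient of its energy solves $\dot g=(Ab,-\eta a-\gamma\eta b)$. This suggests the following condition on a rate $\varphi>0$: for all $g=(a,b)\in\mathbb R^{2d}$ and all symmetric $A$ with $|A|\le K$,

$$\nabla Q(g)\cdot(Ab,\,-\eta a-\gamma\eta b)-b\cdot\gamma b\le-\varphi C\,R(g),\qquad R(g):=Q(g)+\frac{|g|^2}{2C}.\tag{8}$$

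Lim et al. (2024) work with six scalar inequalities instead. For $\varepsilon>0$ and $\bar\tau:=(\tau_{\theta m}+\tau_{xu})/2$, define

$$\begin{aligned}
\alpha_\theta&:=\tau_{\theta m}\eta_\theta-\varphi C\tau_\theta-\varphi/2-\varepsilon K^2\tau_\theta^2,\\
\beta_\theta&:=(\tau_m+\tau_{\theta m}\gamma_\theta/2)\eta_\theta-\varphi C\tau_{\theta m}/2-\varepsilon K^2\tau_\theta\bar\tau,\\
\kappa_\theta&:=(2\tau_m\eta_\theta+1)\gamma_\theta-\varphi C\tau_m-\varphi/2-\varepsilon K^2(\bar\tau^2+\tau_x^2),\\
\alpha_x&:=\tau_{xu}\eta_x-\varphi C\tau_x-\varphi/2-1/\varepsilon,\\
\beta_x&:=(\tau_u+\tau_{xu}\gamma_x/2)\eta_x-\varphi C\tau_{xu}/2,\\
\kappa_x&:=(2\tau_u\eta_x+1)\gamma_x-\varphi C\tau_u-\varphi/2-1/\varepsilon.
\end{aligned}$$

Let $\tau_{j,i}$ be the scalar in block $i$ of $\tau_j$. The inequalities are, for $i\in\{\theta,x\}$,

$$\tau_{2,i}K\le\alpha_i+\kappa_i,\qquad(\beta_i\pm\tau_{1,i}K)^2\le\alpha_i(\kappa_i\pm\tau_{2,i}K).\tag{9}$$

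**Remark** (The printed conditions). The original Lyapunov function carries a factor $K^{-1}$ that is dropped in the subsequent calculations; we absorb it into the weights throughout. The original $\beta_x$ also has $\tau_u/2$ where we have $\tau_u$, because a factor of two is lost in a commutator calculation. With that coefficient the theorem is false (Appendix C.2). Otherwise, (9) is the original hypothesis.

**Theorem 3.1** (Exponential convergence). *Let Assumptions 1 and 2 hold. Suppose that (9) holds for some $\varepsilon>0$ or, more generally, that (8) holds. If $z_0$ is regular, then the solution $z_t$ of (2) remains regular, and $\mathcal L_t:=\mathcal L(z_t)$ satisfies*

$$\mathcal L_t\le e^{-\varphi C(t-s)}\mathcal L_s\qquad(0\le s\le t).\tag{10}$$

*In particular, $\dot{\mathcal L}_t\le-\varphi C\mathcal L_t$, at every $t$ as an upper right derivative and at almost every $t$ as an ordinary derivative. Moreover,*

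$$\sup_\theta\log p_\theta(y)-\log p_{\theta_t}(y)\le\mathcal E(\theta_t,q_{t,X})-\mathcal E^*\le\mathcal F(z_t)-\mathcal E^*\le\mathcal L_t\le\mathcal L_0e^{-\varphi Ct}.\tag{11}$$

*Proof.* We alternate friction with frictionless motion and let the time step vanish; see Appendix B. ∎

Regularity of $z_0$ only asks that the gradient appearing in $\mathcal L_0$ exist. Suitable weights can always be found.

**Corollary 3.2** (All hyperparameters). *Put $\gamma_0:=\min\{\gamma_\theta,\gamma_x\}$ and $c_i:=\gamma_0\gamma_i\eta_i/(2K^2)$. Under Assumptions 1 and 2, the conclusions of Theorem 3.1 hold with*

$$Q(a,b)=\sum_{i\in\{\theta,x\}}c_i|a^i+\gamma_ib^i|^2,\qquad\varphi=\min_{i\in\{\theta,x\}}\min\Big\{\frac{\gamma_i}{1+2\gamma_i^2},\ \frac{c_i\gamma_i\eta_i}{1+Cc_i}\Big\}.$$

*Proof.* See Appendix C.1. ∎

The two examples of Lim et al. (2024) take $\eta_\theta=\eta_x=2K$ with $(\gamma_\theta,\gamma_x)=(3,\frac32)$ or $(\frac52,\frac65)$, and report $\varphi=\frac1{10}$ and $\frac1{30}$. For the same dynamics, the corollary gives $\frac3{19}$ and $\frac5{27}$.

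## 4. Conclusion, Limitations, and Future Work

The quadratic inequality (8), which certifies convergence of a noiseless damped particle, certifies the same rate for the momentum-enriched flow. The noise affects the twisted gradient only through Jensen's inequality.

As in the original theorem, the rate is linear in the log Sobolev constant when that constant is small, so it does not demonstrate acceleration. The result also concerns only the mean-field flow in continuous time. Since our proof already proceeds in discrete steps, replacing the exact frictionless step by a numerical integrator is a natural next problem.

## Appendix A. Related Work

Adding a twisted Fisher information to the entropy is the method of Villani (2009). It underlies the proofs of Ma et al. (2021) and Lim et al. (2024), and Monmarché (2019) organizes its calculations into a Γ calculus. Chen et al. (2024) justify such calculations for mean-field dynamics by approximation and lower semicontinuity. We use lower semicontinuity in the same role.

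The closest argument to ours is that of Monmarché (2024). For a fixed $C^2$ potential, he contracts a modified entropy over a Hamiltonian step and a Gaussian refreshment, and recovers the Langevin diffusion in the limit. Our splitting strategy and the perfect-square form of $Q$ in Corollary 3.2 come from that work. Monmarché and Schuh (2024) pursue the approach for particle systems. Those results concern Markov chains with a fixed Gibbs target, and do not cover the deterministic parameter in (2) or general weights.

Writing a score as a conditional expectation goes back to Blachman (1965). The bound (12) and the use of Young's inequality in Step 1 below are shortened forms of arguments of Lim et al. (2024).

Stronger conclusions are available under convexity assumptions, which we do not make. Valsecchi Oliva and Akyildiz (2024) analyse kinetic particle algorithms for strongly log-concave models. Lu (2026) and Monmarché (2026) obtain accelerated entropy decay for kinetic Langevin dynamics.

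## Appendix B. Proof of Theorem 3.1

The proof has four steps.

- **Step 1.** The scalar inequalities (9) imply (8).
- **Step 2.** We find how friction and frictionless motion each change $\mathcal F$ and $g$.
- **Step 3.** Running one after the other contracts $\mathcal L$.
- **Step 4.** We let the time step vanish.

### B.1. Proof of Step 1

Subtract the left side of (8) from the right side. The matrix $A$ enters only through $-(2\tau_1a+\tau_2b)\cdot Ab$. By Young's inequality, its off-diagonal blocks contribute

$$\begin{aligned}
&-2b^x\cdot A_{x\theta}(\tau_\theta a^\theta+\bar\tau b^\theta)-2\tau_xa^x\cdot A_{x\theta}b^\theta\\
&\qquad\ge-\frac{|a^x|^2+|b^x|^2}\varepsilon-\varepsilon K^2\big(|\tau_\theta a^\theta+\bar\tau b^\theta|^2+\tau_x^2|b^\theta|^2\big).
\end{aligned}$$

The difference is therefore at least

$$\sum_{i\in\{\theta,x\}}\Big[\alpha_i|a^i|^2+2a^i\cdot(\beta_iI-\tau_{1,i}A_{ii})b^i+b^i\cdot(\kappa_iI-\tau_{2,i}A_{ii})b^i\Big].$$

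Diagonalizing $A_{ii}$ splits this into forms with matrices

$$\begin{pmatrix}\alpha_i&\beta_i-\tau_{1,i}\lambda\\\beta_i-\tau_{1,i}\lambda&\kappa_i-\tau_{2,i}\lambda\end{pmatrix},\qquad\lambda\in[-K,K].$$

At $\lambda=\pm K$, (9) says that the trace and determinant are non-negative. The matrix is affine in $\lambda$, so it is positive semi-definite on the whole interval. This proves (8).

### B.2. Proof of Step 2

By *friction* we mean the dynamics that keeps only the terms of (2) containing $\gamma_\theta$ or $\gamma_x$. The remaining terms define *frictionless motion*.

**Proposition B.1** (Friction). *Let $z_t$ evolve by friction from a regular state. Then $z_t$ is regular, and*

$$(a_t,\,e^{t\gamma\eta}b_t)=\mathbb E[g_0\mid Z_t],\qquad\mathcal F(z_t)\le\mathcal F(z_0)-t\,\mathbb E[b_t\cdot\gamma b_t].$$

*Proof.* The positions $\theta$ and $X$ stay fixed, and $m_t=e^{-t\gamma_\theta\eta_\theta}m_0$. This gives the $\theta$-blocks of the identity.

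For the $x$-blocks, put $\nu:=\rho_\theta\otimes r$ and $f_t:=q_t/\nu$, so that $(a_t^x,b_t^x)=\nabla\log f_t(Z_t)$. With $\omega:=e^{-t\gamma_x\eta_x}$, the transition operator of $Z_t$ is

$$P_t\psi(x,u)=\int\psi\big(x,\omega u+\sqrt{1-\omega^2}\,v\big)\,r(\mathrm dv).$$

It is symmetric with respect to $\nu$, so

$$f_t=P_tf_0,\qquad\mathbb E[\psi(Z_0)\mid Z_t]=\frac{P_t(\psi f_0)}{f_t}(Z_t).$$

Since $\nabla f_0\in L^1(\nu)$, weak differentiation under the integral gives $(\nabla_xf_t,\omega^{-1}\nabla_uf_t)=P_t\nabla f_0$. Taking $\psi=\nabla\log f_0$ proves the identity, and regularity follows by Jensen's inequality.

Next, (3) and de Bruijn's identity give

$$\mathcal F(z_0)-\mathcal F(z_t)=\int_0^t\mathbb E[b_s\cdot\gamma b_s]\,\mathrm ds.$$

The integrand is non-increasing, by Jensen's inequality and the identity just proved, applied between any two times. The inequality follows. ∎

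Assumption 1 does not provide a Hessian at every point. For $0<h\le1$, let $\ell^h$ be the convolution of $\ell$ with a smooth, even probability density supported in the ball of radius $h^2$. Then

$$|\nabla^2\ell^h|\le K,\qquad|\nabla\ell^h-\nabla\ell|\le Kh^2,\qquad|\ell^h-\ell|\le Kh^4.$$

Let $\Pi$ be the operator that replaces the $\theta$-blocks of a random vector by their means.

**Proposition B.2** (Frictionless motion). *Let $z_t$ evolve by frictionless motion from a regular state, with $\ell^h$ in place of $\ell$. Then $z_h$ is regular and $\mathcal F(z_h)=\mathcal F(z_0)+O(h^2)$. Moreover, there is a random symmetric matrix $A$ with $|A|\le K$ such that, in $L^2$,*

$$g_h=\Pi\big[g_0+h(Ab_0,-\eta a_0)\big]+O(h^2)(1+\|g_0\|).$$

*The implied constants depend only on $K$ and $\eta$.*

*Proof.* Using $\ell^h$ in (3) and (4) changes $\mathcal F$ and $g$ by $O(h^2)$, uniformly over states. We therefore do so, and drop the superscript.

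Given the deterministic path $\theta_t$, we have $Z_t=\Phi_t(Z_0)$, where $\Phi_t$ is the flow of the field $(\eta_xu,\nabla_x\ell(\theta_t,x))$. This field is divergence-free with bounded derivative. Hence $q_t\circ\Phi_t=q_0$, so regularity and $\int q_t\log q_t$ are preserved. Direct differentiation shows that

$$\mathbb E\Big[-\ell(\theta_t,X_t)+\frac{\eta_x}2|U_t|^2\Big]+\frac{\eta_\theta}2|m_t|^2$$

is constant too. Thus $\mathcal F$ is conserved.

The chain rule gives $S_0=D\Phi_t(Z_0)^\top S_t$. Differentiating in time yields

$$\dot S_t^x=-\nabla_x^2\ell(\theta_t,X_t)\,S_t^u,\qquad\dot S_t^u=-\eta_xS_t^x.$$

The second equation and (4) give $\dot b_t=-\eta a_t$. To find $\dot a_t$, put $A_t:=-\nabla^2\ell(\theta_t,X_t)$. The velocity of $(\theta_t,X_t)$ is $b_t-(0,S_t^u)$, so

$$-\frac{\mathrm d}{\mathrm dt}\nabla\ell(\theta_t,X_t)=A_tb_t-A_t(0,S_t^u).$$

In the $x$-block of $\dot a_t$, the last term cancels against $\dot S_t^x$. In the $\theta$-block it has mean zero by (5), because $A_t$ is a function of $X_t$. We arrive at the linear equation

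$$\dot g_t=\Pi(A_tb_t,\,-\eta a_t).$$

Its coefficients are bounded, so $\|g_t-g_0\|=O(h)\|g_0\|$ for $t\le h$. Integrating over $[0,h]$ and using $\Pi g_0=g_0$ proves the claim, with $A:=h^{-1}\int_0^hA_t\,\mathrm dt$. ∎

### B.3. Proof of Step 3

At any regular state, Assumption 2, (5) and Jensen's inequality give $\mathcal E(\theta,q_X)-\mathcal E^*\le\|a\|^2/(2C_{\mathcal E})$. By (6), the other two terms in (3) sum to at most $\|b^x\|^2/(2\eta_x)+|b^\theta|^2/(2\eta_\theta)$. Consequently,

$$\mathcal L(z)\le\mathbb E\,R(g).\tag{12}$$

Fix $t>0$ and let $h=t/n\le1$. A *cycle* $z\to z'\to z''$ consists of friction for time $h$, followed by the step of Proposition B.2. Run $n$ cycles from $z_0$. From now on, implied constants may depend on $t$, $z_0$ and the fixed parameters, but not on $n$.

The two propositions give

$$\|g'\|\le\|g\|,\qquad\|g''-g'\|=O(h)(1+\|g'\|).$$

All gradients encountered are therefore bounded in $L^2$, uniformly in $n$.

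The form $Q$ is a sum of two convex forms, one for each block, so neither conditioning nor $\Pi$ increases $\mathbb EQ$. Applying this to the two propositions and expanding around $g'$, we get

$$\begin{aligned}
\mathbb EQ(g)&\ge\mathbb EQ(g')+h\,\mathbb E\big[\nabla Q(g')\cdot(0,\gamma\eta b')\big]+O(h^2),\\
\mathbb EQ(g'')&\le\mathbb EQ(g')+h\,\mathbb E\big[\nabla Q(g')\cdot(Ab',-\eta a')\big]+O(h^2).
\end{aligned}$$

Subtract the first line from the second and add the change in $\mathcal F$:

$$\begin{aligned}
\mathcal L(z'')-\mathcal L(z)&\le h\,\mathbb E\big[\nabla Q(g')\cdot(Ab',-\eta a'-\gamma\eta b')-b'\cdot\gamma b'\big]+O(h^2)\\
&\le-h\varphi C\,\mathbb ER(g')+O(h^2)\\
&\le-h\varphi C\,\mathcal L(z'')+O(h^2).
\end{aligned}$$

The second inequality is (8), applied pointwise. The third uses $\|g''-g'\|=O(h)$ and (12). Iterating, the state $z^n$ after $n$ cycles satisfies

$$\mathcal L(z^n)\le\Big(1+\frac{\varphi Ct}n\Big)^{-n}\mathcal L_0+O(1/n).\tag{13}$$

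### B.4. Proof of Step 4

**Convergence of the cycles.** Write $Y=(\theta,m,X,U)$, and let $B$ be the drift of (2), viewed as a Lipschitz map on $L^2$. Drive the $k$-th friction step by the increments of $W$ on $[(k-1)h,kh]$. During a cycle, or during the exact flow over that interval, $Y$ moves by $O(h^{1/2})(1+\|Y\|)$ in $L^2$. Both therefore send $Y$ to

$$Y+hB(Y)+\big(0,0,0,\sqrt{2\gamma_x}\,\Delta W\big)+O(h^{3/2})(1+\|Y\|).$$

The $L^2$ error $e_k$ after $k$ cycles thus obeys $e_k\le(1+O(h))e_{k-1}+O(h^{3/2})$. Hence the output $Y^n$ of the $n$ cycles converges to $Y_t$ in $L^2$.

**Lower semicontinuity.** The energy $\mathcal F$ equals $\mathsf{KL}(q,\mathcal N(0,I))$ plus the expectation of a continuous function of $Y$ with at most quadratic growth. Since $\mathsf{KL}$ is weakly lower semicontinuous,

$$\mathcal F(z_t)\le\liminf_n\mathcal F(z^n)<\infty.$$

In particular, $q_t$ has a density.

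The scores $S^n$ are bounded in $L^2$, so along a subsequence they converge weakly to some $\bar S$. For $\psi\in C_c^\infty$, the identity $\mathbb E[\psi(Z^n)S^n]=-\mathbb E\nabla\psi(Z^n)$ passes to the limit. This shows that $z_t$ is regular, with score $\mathbb E[\bar S\mid Z_t]$.

The other terms in (4) converge strongly. Thus $g^n$ converges weakly to some $\bar g$ with $g_t=\mathbb E[\bar g\mid Z_t]$, and convexity gives

$$\mathbb EQ(g_t)\le\mathbb EQ(\bar g)\le\liminf_n\mathbb EQ(g^n).$$

**Conclusion.** Letting $n\to\infty$ in (13) gives $\mathcal L_t\le e^{-\varphi Ct}\mathcal L_0$. Restarting at time $s$ proves (10). In particular, $\mathcal L_t$ is non-increasing and hence differentiable almost everywhere. The differential inequality follows from (10) by taking difference quotients. Finally, the first three inequalities in (11) follow from (1), (3) and $Q\ge0$. ∎

## Appendix C. Examples

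### C.1. Proof of Corollary 3.2

Put $c:=\operatorname{diag}(c_\theta I,c_xI)$ and $w:=a+\gamma b$. The left side of (8) equals $2cw\cdot(Ab-\gamma\eta w)-b\cdot\gamma b$. Young's inequality gives

$$2cw\cdot Ab\le\frac{2K^2}{\gamma_0}|cw|^2+\frac{\gamma_0}2|b|^2.$$

By the choice of $c_i$, the left side of (8) is therefore at most

$$-\sum_i\Big(c_i\gamma_i\eta_i|w^i|^2+\frac{\gamma_i}2|b^i|^2\Big).$$

On the other hand, $|a^i|^2\le2|w^i|^2+2\gamma_i^2|b^i|^2$, so

$$CR(g)\le\sum_i\Big((1+Cc_i)|w^i|^2+\frac{1+2\gamma_i^2}2|b^i|^2\Big).$$

Comparing coefficients proves (8) for the stated $\varphi$. ∎

### C.2. The Printed Value of $\beta_x$ Is Not Sufficient

Take $d_\theta=d_x=1$ and $p_\theta(y,x)=\mathcal N(y;\theta,1)\,\mathcal N(x;0,1)$ with $y=0$. Assumption 1 holds with $K=1$, so the normalization of the weights plays no role. Assumption 2 holds with $C_{\mathcal E}=\frac12$ by the Gaussian log Sobolev inequality.

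Use the second parameter set of Lim et al. (2024):

$$\varphi=\tfrac1{30},\quad\varepsilon=15,\quad\eta_\theta=\eta_x=2,\quad(\gamma_\theta,\gamma_x)=(\tfrac52,\tfrac65),$$

$$(\tau_\theta,\tau_{\theta m},\tau_m)=(\tfrac38,\tfrac54,2),\qquad(\tau_x,\tau_{xu},\tau_u)=(\tfrac14,1,\tfrac32).$$

The printed formulas give $(\alpha_\theta,\beta_\theta,\kappa_\theta)\approx(0.368,0.786,2.528)$ and $(\alpha_x,\beta_x,\kappa_x)\approx(1.913,2.692,8.292)$. These satisfy all six inequalities.

Start from $\theta_0=m_0=0$ and $q_0=\mathcal N(2,1)\otimes\mathcal N(-\frac12,\frac12)$. Then $\theta_t=m_t=0$, and $q_t$ remains a translate of $\mathcal N(0,1)\otimes r$. The $x$-blocks of the gradient are the numbers $a=\mathbb EX_t$ and $b=2\,\mathbb EU_t$, and

$$\dot a=b,\qquad\dot b=-2a-\tfrac{12}5b,\qquad\mathcal L=\tfrac34a^2+ab+\tfrac74b^2.$$

At time zero, $(a,b)=(2,-1)$, so $\dot{\mathcal L}_0=\frac25>0$. The printed conditions therefore allow $\mathcal L$ to increase, which the corrected conditions (9) rule out.
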